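\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\title{Algebraic rates for MIONet on varying domains via Hardy's inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of approximating by MIONet the solution operator of $-\nabla\cdot(A\nabla u)=f$ in $\Omega$, $u=g$ on $\partial\Omega$, when $\Omega$, $A$ and $(f,g)$ all vary and enter separate branches. Here $\Omega$ is an open subset of the unit cube, $A$ is symmetric, measurable and uniformly elliptic, $f$ is bounded, $g$ is Lipschitz, and the error is measured in $L^2$. If the domains satisfy Hardy's inequality with constant $H$, then $\epsilon^{-O(H)}$ terms give accuracy $\epsilon$, and the linear growth of the exponent in $H$ is sharp. One model thus covers all simply connected subdomains of the square at an algebraic rate, without a reference domain or any boundary regularity. For coefficients in a H\"older ball, ReLU networks with one hidden layer and polynomial size suffice. Conversely, consider a class of domains closed under intersection with balls, erosion, translation and dilation. A uniform Hardy inequality is then necessary for polynomially many terms. It is also necessary for shallow networks of polynomial size that read the distance function, even for the Laplacian. With measurable coefficients, planar round annuli already require exponentially many terms. After the radial deformation of polar regions onto the disk, no finite number of terms reaches a certain fixed accuracy for all coefficients.
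\end{abstract}

\section{Introduction}

Neural operators replace repeated numerical solves of a parametric PDE by one trained model of its solution mapping. DeepONet \cite{deeponet} and FNO \cite{fno} were designed for a fixed domain. MIONet \cite{mionet} gives each of several inputs its own branch net and combines the branches in a sum of products. Varying domains have been treated by deformation onto a reference domain, as in Geo-FNO \cite{geofno} and DIMON \cite{dimon}, and by feeding a distance function to the network, as in GINO \cite{gino}.

Our starting point is the work of Xiao, Jin and Tang \cite{xjt}. They made the domain one of the inputs of MIONet and proved an approximation theorem for Lipschitz polar regions, which they map radially onto the disk. Their aim is a general solver for the fully-parameterized problem, with one branch for the domain, one for the coefficient, and a linear one for the source and boundary data. The sequel \cite{xjt2} treats more general deformations. This theory is qualitative. It leaves open how large the solver must be, and which more complicated regions it can serve at a reasonable cost.

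Continuity alone cannot settle these questions, since operators of finite smoothness may require exponentially large networks \cite{ls}. The known algebraic rates rest mainly on holomorphy. For a fixed domain see \cite{cd,lz}, and \cite{barron} for shallow networks. For varying domains, the closest result known to us is that of Harbrecht and Schwab \cite{hs}. They obtain rates for the images of one reference domain under an affine-parametric family of diffeomorphisms whose modes have summable $C^1$ norms. Such arguments need the inputs to be compact in a norm in which the solution mapping is holomorphic. A bounded set of Lipschitz boundaries is not compact in the Lipschitz norm, a bounded set of coefficients is not compact in $L^\infty$, and domains of different topology have no common reference domain.

In this work we show that the cost of the solver is governed by Hardy's inequality. We describe a domain by the weights that it gives to the balls of one fixed family. The solution is then approximated by a polynomial of degree $O(\log(1/\epsilon))$ in these weights. Only products along paths of overlapping balls occur, and there are polynomially many such paths. The main contributions are listed below. They concern the Dirichlet problem on open subsets of the unit cube, with error measured in $L^2$.
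\begin{itemize}
\item For all domains with Hardy constant at most $H$ and all measurable symmetric coefficients with $I\le A\le\Lambda I$, a MIONet with $(\Lambda/\epsilon)^{CH\sqrt\Lambda}$ terms has accuracy $\epsilon$ (Theorem \ref{thm:rank}). For coefficients in a H\"older ball, it can be realized with one hidden layer and polynomial total size (Theorem \ref{thm:shallow}).
\item For classes closed under intersection with balls, erosion, translation and dilation, each of these two polynomial bounds is equivalent to a uniform Hardy inequality, in every dimension $d\ge2$ (Theorem \ref{thm:char}).
\item For measurable coefficients and fixed $\Lambda>1$, the optimal exponent has exact order $H$ as $H\to\infty$. Planar round annuli need $e^{c/\epsilon}$ terms, while all simply connected planar domains together need only polynomially many (Theorem \ref{thm:holes}).
\item In the radially deformed coordinates of \cite{xjt}, the number of terms needed for small $\epsilon$ cannot be bounded in terms of ellipticity and the Lipschitz bound alone (Theorem \ref{thm:radial}).
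\end{itemize}

Several ingredients are classical. We use stable subspace decompositions from the theory of Schwarz methods \cite{lions,xu}, and the link between Hardy's inequality and localization on Whitney balls \cite{ancona,triebel}. Expansions of Green operators along paths of local operators appear in lattice field theory \cite{balaban}. Their probabilistic relative is the walk on spheres \cite{muller,bb}. Davies \cite{davies} proved that Hardy's inequality implies H\"older stability under erosion of the domain. Our necessity proof establishes a scale-invariant converse. It uses a thick/thin alternative in the spirit of \cite{kz} and ends with a device of Wannebo \cite{wannebo}.

Section \ref{sec:setup} formulates the problem. Section \ref{sec:theory} proves the approximation theorems and their converse, and describes the resulting learning method. Section \ref{sec:examples} examines concrete classes of regions, and Section \ref{sec:conclusions} concludes.

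\section{Problem setup}\label{sec:setup}

Fix $d\ge2$, $\Lambda>1$ and $D=(0,1)^d$. Throughout, $0<\epsilon\le1/2$, and $\norm{\cdot}$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$. Functions in $H_0^1(\Omega)$ are extended by zero. Let $\A$ be the set of measurable symmetric matrix fields on $D$ with $I\le A\le\Lambda I$. Let $\F$ be the set of pairs $(f,g)$ of functions on $\overline D$ with $f$ measurable, $|f|\le1$, $|g|\le1$ and $\operatorname{Lip}(g)\le1$. For an open set $\Omega\subset D$, the problem
\begin{equation}\label{eq:pde}
\begin{cases}
-\nabla\cdot(A\nabla u)=f&\quad\text{in }\Omega,\\
u=g&\quad\text{on }\partial\Omega
\end{cases}
\end{equation}
has a unique weak solution $u\in g+H_0^1(\Omega)$. We write $u=\G(\Omega,A,f,g)\in L^2(D)$. A MIONet with $p$ terms is a mapping
\begin{equation}\label{eq:mionet}
\M(\Omega,A,f,g)=\sum_{j=1}^p\mathsf b_j^1(\Omega)\,\mathsf b_j^2(A)\,\mathsf b_j^3(f,g)\,\mathsf t_j,\qquad \mathsf t_j\in L^2(D).
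\end{equation}
We use two measures of its cost. Put $\delta=\delta_\Omega:=\operatorname{dist}(\cdot,\R^d\setminus\Omega)$.

\begin{definition}
For a class $U$ of open subsets of $D$, the \textbf{rank} $p_U(\epsilon)$ is the least $p$ such that $\norm{\G-\M}\le\epsilon$ on $U\times\A\times\F$ for some $\M$ of the form \eqref{eq:mionet}, with arbitrary real functions $\mathsf b_j^i$. It is $\infty$ if there is no such $p$.
\end{definition}

\noindent A lower bound on the rank therefore holds for all encoders and all branch nets.

\begin{definition}
We call \eqref{eq:mionet} a \textbf{shallow MIONet of size $S$} under the following conditions. The vectors $\mathsf b^1$, $\mathsf b^2$ and $\mathsf t$ are computed by ReLU networks with one hidden layer. Their inputs are, respectively, the values of $\delta_\Omega$ at fixed points, the entries of $A$ at fixed points, and $x\in D$. The vector $\mathsf b^3$ is a linear function of cell averages of $f$ and point values of $g$. The numbers of terms, inputs and neurons, and the absolute values of all weights and biases, are at most $S$.
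\end{definition}

\section{Theory and method}\label{sec:theory}

\subsection{Expansion along paths of balls}

Our upper bounds need one assumption on the domain.

\begin{assumption}[Hardy assumption]\label{ass:hardy}
For a given $H\ge2$, the open set $\Omega\subset D$ satisfies
\begin{equation}\label{eq:hardy}
\int_\Omega\frac{v^2}{\delta_\Omega^2}\le H^2\int_\Omega|\nabla v|^2\qquad\text{for all }v\in H_0^1(\Omega).
\end{equation}
We denote the class of all such sets by $U_H$.
\end{assumption}

Until the end of the proof of Theorem \ref{thm:rank}, constants $C$ depend only on $d$. Let $\mathcal Q$ be the family of open balls $Q=B(x_Q,r_Q)\subset D$ such that $r_Q$ is a power of $1/2$ and $x_Q\in(r_Q/\sqrt d)\mathbb Z^d$. Two balls are \emph{adjacent} if they intersect and the ratio of their radii lies in $[1/8,8]$. A \emph{path} of length $|\gamma|=n$ is a sequence $\gamma=(Q_1,\dots,Q_n)$ in $\mathcal Q$ whose consecutive members are adjacent. Repetitions are allowed.

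Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $[3,9]$ and vanishes outside $(2,10)$. Let $\Pi_Q$ be the orthogonal projection of $L^2(D)^d$ onto $\nabla H_0^1(Q)$. Define
\begin{equation}
\chi_Q(\Omega):=\chi\Big(\frac{\delta_\Omega(x_Q)}{r_Q}\Big),\qquad
\chi_\gamma(\Omega):=\prod_{i=1}^n\chi_{Q_i}(\Omega),\qquad
\Pi_\gamma(A):=\Pi_{Q_1}A\,\Pi_{Q_2}\cdots A\,\Pi_{Q_n}.
\end{equation}
Note that $\chi_\gamma$ does not involve $A$, and $\Pi_\gamma$ does not involve $\Omega$. For $\xi\in L^2(D)^d$, let $J\xi\in H_0^1(D)$ be the function whose gradient is the projection of $\xi$ onto $\nabla H_0^1(D)$. Then $J\nabla v=v$ on $H_0^1(D)$, and $J:L^2(D)^d\to L^2(D)$ has norm at most $1$ by Poincar\'e's inequality.

\begin{lemma}[path expansion]\label{lem:path}
Given $H$ and $\epsilon$, there are an integer $m\le CH\sqrt\Lambda\log(\Lambda/\epsilon)$, a radius $\rho=\epsilon/(CH^3)$ and numbers $a_1,\dots,a_m$ with $\sum|a_n|\le10^m$ for which the following holds. Let $\Gamma$ be the set of paths with $|\gamma|\le m$ and $r_{Q_1}\ge\rho$. Then $\#\Gamma\le(\Lambda/\epsilon)^{CH\sqrt\Lambda}$. If $\Omega\in U_H$, $A\in\A$, $F\in L^2(D)^d$, and $v\in H_0^1(\Omega)$ solves $\nabla\cdot(A\nabla v)=\nabla\cdot F$ in $\Omega$, then
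\begin{equation}\label{eq:path}
\Big\|v-\sum_{\gamma\in\Gamma}a_{|\gamma|}\,\chi_\gamma(\Omega)\,J\Pi_\gamma(A)F\Big\|\le\epsilon\norm F.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: a preconditioner.} Call $Q$ \emph{active} if $\chi_Q=\chi_Q(\Omega)>0$. On an active ball,
\begin{equation}\label{eq:whitney}
r_Q\le\delta\le11r_Q.
\end{equation}
Hence active balls lie in $\Omega$, and two active balls that intersect are adjacent. There is $M=M(d)\ge2$ such that every ball has at most $M$ adjacent balls. In particular, every point lies in at most $M$ active balls.

Let $\Pi$ be the orthogonal projection onto $V:=\nabla H_0^1(\Omega)$, and put
\[
W:=\sum_{Q\in\mathcal Q}\chi_Q\Pi_Q.
\]
We have $\Pi_Q=1_Q\Pi_Q1_Q$. By bounded overlap, this series and each of its subseries converge strongly to a symmetric operator of norm at most $M$ with range in $V$. In particular $W=W\Pi$.

Given $x\in\Omega$, choose a dyadic $r$ with $4r\le\delta(x)<8r$, and a point of $(r/\sqrt d)\mathbb Z^d$ within $r/2$ of $x$. The corresponding ball has $\chi_Q=1$. Thus the closed concentric half-balls of the balls with $\chi_Q=1$ cover $\Omega$. Normalizing bump functions and using \eqref{eq:whitney}, we obtain a locally finite partition of unity $\theta_Q\in C_c^\infty(Q)$ on $\Omega$, indexed by these balls, with $0\le\theta_Q\le1$ and $|\nabla\theta_Q|\le C/\delta$. For $\varphi\in C_c^\infty(\Omega)$, inequality \eqref{eq:hardy} gives $\sum_Q\norm{\nabla(\theta_Q\varphi)}^2\le CH^2\norm{\nabla\varphi}^2$. Therefore
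\[
\norm{\nabla\varphi}^2=\sum_Q\langle\Pi_Q\nabla\varphi,\nabla(\theta_Q\varphi)\rangle
\le CH\,\langle W\nabla\varphi,\nabla\varphi\rangle^{1/2}\norm{\nabla\varphi}.
\]
It follows that
\begin{equation}\label{eq:W}
\lambda_-\le W\le M\quad\text{on }V,\qquad\lambda_-:=(CH)^{-2}\le1.
\end{equation}

\emph{Step 2: Chebyshev iteration.} The operator $\tilde A:=\Pi A|_V$ satisfies $1\le\tilde A\le\Lambda$. On $V$ we have $WA=W\tilde A$. This operator is conjugate, through $\tilde A^{1/2}$, to the symmetric operator $\tilde A^{1/2}W\tilde A^{1/2}$, whose spectrum lies in $[\lambda_-,\lambda_+]$ with $\lambda_+:=M\Lambda$. With the Chebyshev polynomial $\mathrm T_m$, define $a_n$ by
\[
q(t):=\mathrm T_m\Big(\frac{\lambda_++\lambda_--2t}{\lambda_+-\lambda_-}\Big)\Big/\mathrm T_m\Big(\frac{\lambda_++\lambda_-}{\lambda_+-\lambda_-}\Big)=1-\sum_{n=1}^ma_nt^n.
\]
The zeros of $q$ are positive, so $\sum|a_n|\le q(-1)\le\mathrm T_m(5)\le10^m$. The standard bound for $q$ on $[\lambda_-,\lambda_+]$ gives
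\[
\norm{q(WA)|_V}\le2\sqrt\Lambda\,e^{-2m\sqrt{\lambda_-/\lambda_+}}\le\epsilon/2
\]
for some $m\le CH\sqrt\Lambda\log(\Lambda/\epsilon)$.

The equation for $v$ reads $\Pi A\nabla v=\Pi F$. Hence $\norm{\nabla v}\le\norm F$ and $WA\nabla v=WF$. With $\zeta:=\sum_na_n(AW)^{n-1}F$ we obtain
\begin{equation}\label{eq:cheb}
\norm{\nabla v-W\zeta}=\norm{q(WA)\nabla v}\le\tfrac\epsilon2\norm F.
\end{equation}

\emph{Step 3: truncation and counting.} Let $W'$ be the part of $W$ with $r_Q<\rho$. By \eqref{eq:W} and \eqref{eq:cheb},
\[
\norm{W'\zeta}\le M\norm{\Pi\zeta}\le M\lambda_-^{-1}\norm{W\zeta}\le2M\lambda_-^{-1}\norm F.
\]
The function $JW'\zeta$ belongs to $H_0^1(\Omega)$ and vanishes where $\delta>11\rho$. By \eqref{eq:hardy}, its norm is at most $11\rho H\norm{W'\zeta}$. This is at most $\frac\epsilon2\norm F$ if $\rho:=\epsilon\lambda_-/(44MH)$. Together with \eqref{eq:cheb}, this gives
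\[
\norm{v-J(W-W')\zeta}\le\epsilon\norm F.
\]
Since $A$ acts pointwise, $\Pi_QA\Pi_{Q'}=0$ when $Q\cap Q'=\emptyset$. So only paths contribute to the expansion of $(W-W')(AW)^{n-1}$, and $J(W-W')\zeta$ is exactly the sum in \eqref{eq:path}. There are at most $C\rho^{-d}$ choices for the first ball and $M$ for each further ball. Thus $\#\Gamma\le C\rho^{-d}M^m$, which has the stated form because $\Lambda/\epsilon\ge2$.
\end{proof}

\subsection{MIONet with algebraic rates}

The lemma separates the domain from all other inputs. The data and the output are separated next, by linear discretization.

\begin{theorem}[algebraic rank]\label{thm:rank}
There is $C=C(d)$ such that, for all $H\ge2$ and $0<\epsilon\le1/2$,
\begin{equation}
p_{U_H}(\epsilon)\le(\Lambda/\epsilon)^{CH\sqrt\Lambda}.
\end{equation}
The bound is attained by a MIONet in which each $\mathsf b_j^1$ depends on at most $CH\sqrt\Lambda\log(\Lambda/\epsilon)$ point values of $\delta_\Omega$, each $\mathsf b_j^2$ is a continuous polynomial on $L^\infty$, and each $\mathsf b_j^3$ is linear.
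\end{theorem}

\begin{proof}
On the grid of spacing $1/N$, let $f_N$ be the cellwise average of $f$ and $g_N$ the multilinear interpolant of $g$. Then $|g-g_N|\le C/N$ and $|\nabla g_N|\le C$. For $\varphi\in H_0^1(D)$,
\[
|\langle f-f_N,\varphi\rangle|=|\langle f,\varphi-\varphi_N\rangle|\le CN^{-1}\norm{\nabla\varphi}.
\]
Put $u_N:=\G(\Omega,A,f_N,g_N)$. The energy estimate for the source and the weak maximum principle for the boundary data give $\norm{u-u_N}\le C/N$.

We have $u_N=g_N+v$, where $v$ is as in Lemma \ref{lem:path} with $F=J^*f_N-A\nabla g_N$. Both $\norm F$ and $\norm{\nabla u_N}$ are at most $C\Lambda$. Let $e_\nu$, $\nu\in\{0,\dots,N-1\}^d$, be the normalized functions $\prod_i\cos(\pi\nu_ix_i)$. They are Neumann eigenfunctions of $D$, so orthogonal projection onto their span changes $u_N$ by at most $\norm{\nabla u_N}/(\pi N)$.

Write $(f_N,g_N)=\sum_\mu\ell_\mu(f,g)\,(f_\mu,g_\mu)$. For each $\mu$ there are two possibilities. Either $\ell_\mu$ is a cell average of $f$, $f_\mu$ is the indicator of the cell and $g_\mu=0$; or $\ell_\mu$ is a nodal value of $g$, $g_\mu$ is the nodal basis function and $f_\mu=0$. Take $N=\lceil C\Lambda/\epsilon\rceil$ and apply Lemma \ref{lem:path} with $\epsilon/(C\Lambda)$ in place of $\epsilon$. Then $\norm{\G-\M}\le\epsilon$ for
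\begin{equation}\label{eq:model}
\M=\sum_{\gamma\in\Gamma\cup\{\emptyset\}}\sum_{\mu,\nu}\chi_\gamma(\Omega)\,c_{\gamma\mu\nu}(A)\,\ell_\mu(f,g)\,e_\nu,
\end{equation}
where $\chi_\emptyset=1$, $c_{\emptyset\mu\nu}=\langle g_\mu,e_\nu\rangle$, and
\begin{equation}\label{eq:coef}
c_{\gamma\mu\nu}(A)=a_{|\gamma|}\big\langle J\Pi_\gamma(A)(J^*f_\mu-A\nabla g_\mu),e_\nu\big\rangle,\qquad\gamma\in\Gamma.
\end{equation}
The number of terms is at most $CN^{2d}(\#\Gamma+1)$.
\end{proof}

A network that reads point values of $A$ needs some continuity of $A$. Any H\"older exponent is enough. For $0<s\le1$ and $L>0$, put
\[
\A^{s,L}:=\{A\in\A:\ |A(x)-A(y)|\le L|x-y|^s\text{ for all }x,y\in D\}.
\]

\begin{theorem}[one hidden layer]\label{thm:shallow}
There is $K=K(d,H,\Lambda,s,L)$ such that, for every $0<\epsilon\le1/2$, some shallow MIONet of size $\epsilon^{-K}$ approximates $\G$ within $\epsilon$ on $U_H\times\A^{s,L}\times\F$.
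\end{theorem}

\begin{proof}
Constants may now depend on $d,H,\Lambda,s,L$. Call a quantity \emph{polynomial} if it is bounded by a fixed power of $1/\epsilon$. Start from \eqref{eq:model} with accuracy $\epsilon/2$. Since $m\le C\log(1/\epsilon)$, every quantity $C^m$ is polynomial. The number of terms and the magnitudes of all factors are polynomial. So it suffices to approximate each of $e_\nu$, $\chi_\gamma$ and $c_{\gamma\mu\nu}$ uniformly within a tolerance $\eta$ with $1/\eta$ polynomial, and to place the networks in parallel.

We approximate each factor within $\eta/2$ by a sum of polynomially many ridge functions $\varphi(\omega\cdot y)$ of its bounded input $y$. The norm $|\omega|_1$, and the size and Lipschitz constant of $\varphi$ on the relevant interval, will be polynomial. Piecewise linear interpolation of each $\varphi$ then gives the required ReLU network. The trunk function $e_\nu$ is already a sum of $2^d$ such ridge functions.

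\emph{Domain branch.} Let $\gamma=(Q_1,\dots,Q_n)$ and $t_i:=\delta(x_{Q_i})/r_{Q_i}\ge0$. Put $R_1=100/\rho$ and $R_i=100$ for $i\ge2$. Let $\tilde\chi_i$ be the $R_i$-periodic function that equals $\chi$ on $[0,R_i)$. We have $t_1<R_1$. If $\chi(t_i)\ne0$, then adjacency and the Lipschitz property of $\delta$ give
\[
t_{i+1}\le\frac{10r_{Q_i}+r_{Q_i}+r_{Q_{i+1}}}{r_{Q_{i+1}}}\le89.
\]
So $\chi(t_i)=\tilde\chi_i(t_i)$ up to and including the first index at which $\chi(t_i)=0$. Consequently, for every $\Omega$,
\[
\chi_\gamma(\Omega)=\prod_{i=1}^n\tilde\chi_i(t_i).
\]
The Fourier coefficients of $\tilde\chi_i$ are bounded by $CR_i(1+|k|)^{-2}$. Those of the product are therefore bounded by $C^n\rho^{-1}[k]^{-2}$, where $[k]:=\prod_i(1+|k_i|)$ for $k\in\mathbb Z^n$. Now $\sum_k[k]^{-3/2}\le C^n$. Hence there are at most $C^nR^{3/2}$ modes with $[k]\le R$, and the other modes contribute at most $C^n\rho^{-1}R^{-1/2}$. A polynomial $R$ makes this smaller than $\eta/2$. The real parts of the retained modes are ridge functions of the values $\delta(x_{Q_i})$. Their frequencies are polynomial because $r_{Q_i}\ge8^{-m}\rho$.

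\emph{Coefficient branch.} This is a multilinear expansion of the kind familiar for fixed domains; compare \cite{cd,lz}. By \eqref{eq:coef}, a nonconstant $c_{\gamma\mu\nu}(A)$ equals $\Phi(A,\dots,A)$, where $\Phi$ is an $n$-linear form on bounded matrix fields, $n\le m$, and $\norm\Phi$ is polynomial. Let $A_l$ be constant on the dyadic cells of side $2^{-l}$ and agree with $A$ at their centers. Put $E_0=A_0$ and $E_l=A_l-A_{l-1}$, so that $\norm{E_l}_\infty\le C2^{-sl}$. In the series
\[
\Phi(A,\dots,A)=\sum_{l_1,\dots,l_n\ge0}\Phi(E_{l_1},\dots,E_{l_n}),
\]
the terms with $\sum l_i>l_*$ contribute at most $\norm\Phi C^n2^{-sl_*/2}$. This is below $\eta/2$ for an integer $l_*\le C\log(1/\epsilon)$.

Expand the other terms over cells and matrix entries. This gives at most $2^{l_*+n}d^{2n}2^{dl_*}$ monomials $y_1\cdots y_n$, with coefficients bounded by $\norm\Phi$. Each $y_i$ is a sampled entry of $A$ or a difference of two, so $|y_i|\le2\Lambda$. Finally,
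\[
y_1\cdots y_n=\frac1{2^nn!}\sum_{\sigma\in\{\pm1\}^n}\sigma_1\cdots\sigma_n\,(\sigma\cdot y)^n,
\]
and $t^n/n!$ and its derivative are bounded by $e^{2\Lambda n}$ on $|t|\le2\Lambda n$. All these bounds are polynomial.
\end{proof}

\subsection{Necessity of the Hardy assumption}

Deleting a point from a planar domain destroys \eqref{eq:hardy} but does not change $\G$. A converse therefore needs some closure property of the class. Write $\Omega_t:=\{\delta_\Omega>t\}$ for the erosion of $\Omega$ by $t>0$.

\begin{definition}
A class $U$ of open subsets of $D$ is \textbf{hereditary} if, with each $\Omega$, it contains $\Omega\cap B$ for every open ball $B$, every erosion $\Omega_t$, and every set $a\Omega+z$ with $a>0$, $z\in\R^d$ that lies in $D$. The empty set is allowed.
\end{definition}

\noindent Examples are the convex sets, the sets with connected complement, and the sets whose complement has at most a given number of components.

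Let $w_\Omega\in H_0^1(\Omega)$ solve $-\Delta w_\Omega=1$, and let $\T(\Omega):=\int w_\Omega=\norm{\nabla w_\Omega}^2$ be the torsional rigidity. We have $\T(\Omega)\le1$ for $\Omega\subset D$. Put $D':=(1/4,3/4)^d$.

\begin{theorem}[characterization]\label{thm:char}
For a hereditary class $U$, the following are equivalent.
\begin{itemize}
\item[(a)] $U\subset U_H$ for some $H$.
\item[(b)] There is $K$ such that $p_U(\epsilon)\le\epsilon^{-K}$ for all $0<\epsilon\le1/2$.
\item[(c)] For all $s,L$ there is $K$ such that, for all $0<\epsilon\le1/2$, a shallow MIONet of size $\epsilon^{-K}$ approximates $\G$ within $\epsilon$ on $U\times\A^{s,L}\times\F$.
\item[(d)] The conclusion of (c) holds on $U\times\{I\}\times\{(1,0)\}$, that is, for the mapping $\Omega\mapsto w_\Omega$.
\item[(e)] There are $C,\alpha>0$ such that $\T(\Omega)-\T(\Omega_t)\le Ct^\alpha$ for all $t>0$ and all $\Omega\in U$ with $\Omega\subset D'$.
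\end{itemize}
\end{theorem}

We use two standard variational facts. First, if $O'\subset O$ are bounded open sets, then $w_{O'}$ is the energy projection of $w_O$ onto $H_0^1(O')$. Thus
\begin{equation}\label{eq:nested}
\T(O)-\T(O')=\norm{\nabla(w_O-w_{O'})}^2=\min_{v\in H_0^1(O')}\norm{\nabla(w_O-v)}^2.
\end{equation}
Second, let $\T(\Omega,k)$ be the integral of the solution of \eqref{eq:pde} with $A=kI$, $f=1$, $g=0$. Then
\begin{equation}\label{eq:dual}
\T(\Omega,k)=\max_{v\in H_0^1(\Omega)}\int_\Omega\big(2v-k|\nabla v|^2\big)=\min_{\nabla\cdot\sigma=1\text{ in }\Omega}\int_\Omega\frac{|\sigma|^2}k.
\end{equation}
The next lemma shows that concentration of energy on a small set forces a large rank.

\begin{lemma}\label{lem:lower}
Let $\Omega\subset D'$, and let $U$ be any class that contains $\Omega+z$ for all $z\in Z:=(-1/4,1/4)^d$. Suppose that $E\subset\Omega$ is measurable and $\int_E|\nabla w_\Omega|^2\ge\tau>0$. With $\lambda:=\min(1,\Lambda-1)$,
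\begin{equation}
p_U(\lambda\tau/10)\ge2^{-d-4}\,\tau/|E|.
\end{equation}
\end{lemma}

\begin{proof}
Let $N=\lceil2^{-d-3}\tau/|E|\rceil$ and choose $z_1,\dots,z_N$ independently and uniformly in $Z$. Put $\Omega^i=\Omega+z_i$, $E_i=E+z_i$ and $e_i(G)=\int_G|\nabla w_{\Omega^i}|^2$. A fixed point lies in $E_j$ with probability at most $2^d|E|$. So the expectation of $e_i(\bigcup_{j\ne i}E_j)$ is at most $(N-1)2^d|E|\le\tau/8$. By Markov's inequality, some outcome has a set $\mathcal N$ of at least $N/2$ indices $i$ with $e_i(\bigcup_{j\ne i}E_j)\le\tau/4$.

For $\mathcal I\subset\mathcal N$, put $G_{\mathcal I}=\bigcup_{j\in\mathcal I}E_j$ and $k_{\mathcal I}=1+\lambda1_{G_{\mathcal I}}$. Testing \eqref{eq:dual} with $w_{\Omega^i}$ and with $-\nabla w_{\Omega^i}$ gives
\[
\tfrac\lambda2\,e_i(G_{\mathcal I})\le\T(\Omega)-\T(\Omega^i,k_{\mathcal I})\le\lambda\,e_i(G_{\mathcal I}).
\]
The middle term is at least $\lambda\tau/2$ for $i\in\mathcal I$, and at most $\lambda\tau/4$ for $i\in\mathcal N\setminus\mathcal I$. Suppose that $\M$ has $p$ terms and error at most $\lambda\tau/10$. Then the vectors
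\[
\Big(\T(\Omega)-\tfrac38\lambda\tau-\int_D\M(\Omega^i,k_{\mathcal I}I,1,0)\Big)_{i\in\mathcal N},\qquad\mathcal I\subset\mathcal N,
\]
meet every open orthant of $\R^{\mathcal N}$. By \eqref{eq:mionet} they lie in an affine subspace of dimension at most $p$. No hyperplane $\{a\cdot y=b\}$ meets every open orthant: an orthant with the signs of $a$ would force $b>0$, and the opposite one would force $b<0$. Hence $p\ge\#\mathcal N\ge N/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:char}]
Theorems \ref{thm:rank} and \ref{thm:shallow} give (a)$\Rightarrow$(b) and (a)$\Rightarrow$(c), and (c)$\Rightarrow$(d) is trivial. Below, constants may depend on $U$ but not on its members.

\medskip\noindent\emph{(d)$\Rightarrow$(e).} At the fixed inputs $A=I$ and $(f,g)=(1,0)$, a shallow MIONet of size $S$ is Lipschitz in $\delta_\Omega$ for the maximum norm, with constant at most $CS^{15}$. Also $|\delta_\Omega-\delta_{\Omega_t}|\le t$. Hence $\T(\Omega)-\T(\Omega_t)\le2\epsilon+C\epsilon^{-15K}t$. For small $t$ take $\epsilon=t^{1/(15K+1)}$. For the remaining $t$ use $\T(\Omega)\le1$.

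\medskip\noindent\emph{(b)$\Rightarrow$(e).} We may assume $K\ge1$. Put $\alpha=1/(K+1)\le1/2$. By Lemma \ref{lem:lower},
\begin{equation}\label{eq:equi}
\int_E|\nabla w_O|^2\le C|E|^\alpha\qquad\text{for all }O\in U\text{ with }O\subset D'\text{ and all measurable }E.
\end{equation}
Let $\Omega\in U$, $\Omega\subset D'$ and $0<t\le1$. Write $\delta=\delta_\Omega$ and $w=w_{\Omega_t}$. Take a maximal $t$-separated set $\{y_i\}$ in $\R^d\setminus\Omega$. For $n=3,4$, the balls $B(y_i,(n+1)t)$ cover $\{\delta\le nt\}$ with bounded overlap, and $w=0$ on $B(y_i,t)$. Poincar\'e's inequality on these balls gives
\begin{equation}\label{eq:strip}
\int_{\{\delta\le nt\}}w^2\le Ct^2\int_{\{\delta\le(n+1)t\}}|\nabla w|^2.
\end{equation}
The function $\min(1,(\delta/t-2)_+)\,w$ lies in $H_0^1(\Omega_{2t})$. By \eqref{eq:nested}, and \eqref{eq:strip} with $n=3$,
\[
\T(\Omega_t)-\T(\Omega_{2t})\le C\int_{\{\delta\le4t\}}|\nabla w|^2.
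\]
Testing the equation for $w$ with $\min(w,\sqrt t)$ gives $\int_{\{w\le\sqrt t\}}|\nabla w|^2\le\sqrt t$. The set $\{\delta\le4t,\ w>\sqrt t\}$ has measure at most $Ct$, by \eqref{eq:strip} with $n=4$. By \eqref{eq:equi} for $O=\Omega_t$, it carries energy at most $Ct^\alpha$. Thus $\T(\Omega_t)-\T(\Omega_{2t})\le Ct^\alpha$.

By density of $C_c^\infty(\Omega)$ and \eqref{eq:nested}, $\T(\Omega_t)\to\T(\Omega)$ as $t\to0$. Summing the last estimate over $t/2,t/4,\dots$ gives (e).

\medskip\noindent\emph{(e)$\Rightarrow$(a).} We may assume $\alpha\le1$. Fix $\Omega\in U$. For a cube $P$ of side $r$, let $B_P$ be the concentric ball of radius $\sqrt d\,r$. Then $w_{B_P}\ge3r^2/8$ on $P$, and $B_{P'}\subset B_P$ for every dyadic subcube $P'$ of $P$. Rescale $B_P$ to the ball inscribed in $D'$. The image of $B_P\cap\Omega$ belongs to $U$, so (e) gives
\begin{equation}\label{eq:scaled}
\T(B_P\cap\Omega)-\T\big((B_P\cap\Omega)_t\big)\le C(t/r)^\alpha r^{d+2}.
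\end{equation}

\emph{Step 1: a local inequality.} Let $v$ be Lipschitz with compact support in $\Omega$, and let $\theta=2^{-n}$ with $n\ge1$. We claim that every cube $P$ of side $r$ satisfies
\begin{equation}\label{eq:local}
\int_{P\cap\{\delta\le\theta r\}}v^2\le C\theta^{2+\alpha}\int_{B_P}v^2+C\theta^{-d}r^2\int_{B_P}|\nabla v|^2,
\end{equation}
with $C$ independent of $\theta$. Put $t=\theta r$ and $E=P\cap\{\delta\le t\}$, and let $\bar v$ be the mean of $v$ on $B_P$. By Poincar\'e's inequality,
\[
\int_Ev^2\le2\bar v^2|E|+Cr^2\int_{B_P}|\nabla v|^2.
\]
If $r^2\int_{B_P}|\nabla v|^2\ge\bar v^2t^d$, then \eqref{eq:local} follows. Assume the opposite. Since $\bar v^2r^d\le C\int_{B_P}v^2$, it suffices to prove
\begin{equation}\label{eq:volume}
|E|\le C\theta^{2+\alpha}r^d.
\end{equation}
By our assumption, $\psi:=1-v/\bar v$ satisfies $\int_{B_P}(\psi^2+r^2|\nabla\psi|^2)\le Ct^d$.

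For integers $j\le n$ put $r_j=2^jt$. Let $\mu_j$ be the maximum of $r_j^{2-d}|E\cap P'|$ over the dyadic subcubes $P'$ of $P$ of side $r_j$, and let $\sigma_j=\sum_{i\le j}\mu_i$. Then $\mu_j\le r_j^2$ and $\mu_j\le4\mu_{j-1}$. Hence $\sigma_0\le2t^2$ and $\sigma_j\le5\sigma_{j-1}$.

Take such a subcube $P'$ with $1\le j\le n$, and put $B=B_{P'}$ and $E'=E\cap P'$. Since $w_B(1-\psi)\in H_0^1(B\cap\Omega)$, formula \eqref{eq:nested} gives
\[
\T(B)-\T(B\cap\Omega)\le\norm{\nabla(w_B\psi)}^2\le Cr_j^2t^d\le C2^{-\alpha j}r_j^{d+2}.
\]
Adding \eqref{eq:scaled} for $P'$, we see that $\varphi:=w_B-w_{(B\cap\Omega)_t}\in H_0^1(B)$ satisfies $\norm{\nabla\varphi}^2\le C2^{-\alpha j}r_j^{d+2}$. Also $\varphi=w_B\ge3r_j^2/8$ almost everywhere on $E'$.

The Green function $G_B(x,y)$ of $B$ is at most $C|x-y|^{2-d}$ if $d\ge3$, and at most $C\log(Cr_j/|x-y|)$ if $d=2$. In both cases
\[
G_B(x,y)\le C\sum_{i\le j}r_i^{2-d}\,1_{\{|x-y|_\infty\le r_i\}},\qquad x,y\in P'.
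\]
Thus $\int_{E'}G_B(x,y)\,dy\le C\sigma_j$ for $x\in P'$. By duality between $H_0^1(B)$ and $H^{-1}(B)$,
\[
\Big(\frac38r_j^2|E'|\Big)^2\le\Big(\int_{E'}\varphi\Big)^2\le\norm{\nabla\varphi}^2\iint_{E'\times E'}G_B\le C2^{-\alpha j}r_j^{d+2}\,|E'|\,\sigma_j.
\]
Maximizing over $P'$ gives $\mu_j\le C2^{-\alpha j}\sigma_{j-1}$. Hence $\sigma_j\le(1+C2^{-\alpha j})\sigma_{j-1}$. The product of these factors converges, so $\sigma_j\le Ct^2$ for all $j\le n$. It follows that $\mu_n\le C\theta^\alpha t^2$, which is \eqref{eq:volume}.

\emph{Step 2: summation over scales.} Sum \eqref{eq:local} over the cubes of a grid of side $r$ that meet $\{\delta\le\theta r\}$. Their balls $B_P$ have bounded overlap and lie in $\{\delta\le3\sqrt d\,r\}$. So, for all $r>0$,
\[
\int_{\{\delta\le\theta r\}}v^2\le C\theta^{2+\alpha}\int_{\{\delta\le3\sqrt dr\}}v^2+C\theta^{-d}r^2\int_{\{\delta\le3\sqrt dr\}}|\nabla v|^2.
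\]
Let $0<\beta\le\alpha/2$. Multiply by $r^{-3-\beta}$ and integrate over $r>0$ to get
\[
\theta^{2+\beta}\int_\Omega\frac{v^2}{\delta^{2+\beta}}\le C\theta^{2+\alpha}\int_\Omega\frac{v^2}{\delta^{2+\beta}}+\frac{C\theta^{-d}}\beta\int_\Omega\frac{|\nabla v|^2}{\delta^\beta},
\]
with $C$ independent of $\theta$ and $\beta$. All integrals are finite because $v$ has compact support. Fix $\theta$ with $C\theta^{\alpha/2}\le1/2$ and absorb the first term on the right. Following Wannebo \cite{wannebo}, take $v=u\delta^{\beta/2}$ with $u\in C_c^\infty(\Omega)$. This gives
\[
\int_\Omega\frac{u^2}{\delta^2}\le\frac{C_1}\beta\Big(2\int_\Omega|\nabla u|^2+\frac{\beta^2}2\int_\Omega\frac{u^2}{\delta^2}\Big),
\]
with $C_1$ independent of $\beta$ and $\Omega$. The choice $\beta=\min(\alpha/2,1/C_1)$ proves \eqref{eq:hardy} with $H^2=4C_1/\beta$.
\end{proof}

\subsection{Method}

In \eqref{eq:model}, the domain branch, the data branch and the trunk are explicit and do not depend on $A$. For a fixed but unknown medium, only the numbers $c_{\gamma\mu\nu}$ have to be learned, and this is a linear problem.

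Fix $A\in\A$. Let $(\Omega,f,g)$ have any distribution on $U_H\times\F$ for which the quantities below are measurable. Let $x$ be independent of it and uniform in $D$. We observe
\[
Y=\G(\Omega,A,f,g)(x)+\xi,
\]
where the noise $\xi$ has conditional mean zero and conditional variance at most $1$. Thus each training domain supplies one noisy point value. Form the feature vector
\[
X=\big(\chi_\gamma(\Omega)\,\ell_\mu(f,g)\,e_\nu(x)\big)_{\gamma,\mu,\nu}\in\R^p.
\]
Given $n$ independent observations, minimize the loss $\frac1n\sum_i|c\cdot X_i-Y_i|^2$ over $c\in\R^p$. The maximum principle and Stampacchia's estimate give $|\G|\le C_0(d)$. Let $\widetilde\M$ be the fitted model truncated to $[-C_0,C_0]$.

\begin{corollary}
With $p\le(\Lambda/\epsilon)^{CH\sqrt\Lambda}$ as in Theorem \ref{thm:rank}, and the expectation taken over the training set and an independent test input with the same distribution,
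\[
\mathbb E\big\|\widetilde\M-\G\big\|^2\le C(d)\Big(\epsilon^2+\frac{p(1+\log n)}n\Big).
\]
\end{corollary}

\begin{proof}
Let $Y_0=\mathbb E[Y|X]$. Theorem 11.3 of \cite{gkkw} states the following. If $|Y_0|\le C_0$ and $\operatorname{Var}(Y|X)\le\sigma^2$, then the truncated least squares estimate over a linear space of dimension $p$ has mean square distance from $Y_0$ at most
\[
C\max(\sigma^2,C_0^2)\,\frac{p(1+\log n)}n
\]
plus $8$ times the squared distance of $Y_0$ from that space. Here $\sigma^2=1+C_0^2$ is admissible. Moreover, $Y_0$ is the orthogonal projection of $\G(x)$ onto the functions of $X$, and \eqref{eq:model} is a linear function of $X$ within $\epsilon$ of $\G(x)$ in root mean square. So $Y_0$ is within $\epsilon$ of both, and the claim follows.
\end{proof}

\noindent For fixed $d,H,\Lambda$, polynomially many samples and one least squares problem of polynomial size therefore suffice, with no regularity of $A$.

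\section{Examples}\label{sec:examples}

\subsection{Convex and simply connected regions}

Convex sets satisfy \eqref{eq:hardy} with $H=2$; see \cite{review}. Every bounded simply connected planar domain satisfies it with $H=4$ \cite{ancona}. Hence the class of all simply connected subdomains of the square has
\[
p_U(\epsilon)\le(\Lambda/\epsilon)^{C\sqrt\Lambda}
\]
with an absolute constant $C$. This class includes domains with slits, cusps and fractal boundaries. It also includes all polar regions of \cite{xjt} that lie in $D$, whatever their Lipschitz coefficient.

\subsection{Regions with holes}

Holes are not an obstruction in themselves. Suppose that $|B(y,r)\setminus\Omega|\ge c\,|B(y,r)|$ for all $y\in\partial\Omega$ and $r>0$. Then \eqref{eq:hardy} holds with $H=H(c,d)$, and the same is true under the weaker capacity density condition \cite{ancona,lewis}. Theorems \ref{thm:rank} and \ref{thm:shallow} thus cover classes with unboundedly many holes. Small isolated holes in the plane, however, are expensive.

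\begin{theorem}\label{thm:holes}
(i) If $d=2$ and $U$ is the class of round annuli in $D$, then $p_U(\epsilon)\ge e^{c/\epsilon}$ for all small $\epsilon$, with $c=c(\Lambda)>0$.

(ii) For every $d\ge2$ there are $c,C,H_0>0$, depending only on $d$, such that for $H\ge H_0$,
\begin{equation}
cH\le\liminf_{\epsilon\to0}\frac{\log p_{U_H}(\epsilon)}{\log(1/\epsilon)}\le\limsup_{\epsilon\to0}\frac{\log p_{U_H}(\epsilon)}{\log(1/\epsilon)}\le CH\sqrt\Lambda.
\end{equation}
\end{theorem}

\begin{proof}
(i) Let $r$ be the distance to the center of $D$ and let $\Omega=\{a<r<1/4\}$. The function $w_\Omega$ is radial, and
\[
w_\Omega'(r)=\frac{c_a}r-\frac r2,\qquad c_a=\frac{1/16-a^2}{4\log(1/(4a))}.
\]
For small $a$ we have $w_\Omega'\ge c_a/(2r)$ on $E=\{a<r<\sqrt a\}$. So $\int_E|\nabla w_\Omega|^2\ge c/\log(1/a)$, while $|E|\le\pi a$. Lemma \ref{lem:lower} gives
\[
p_U\Big(\frac{c'}{\log(1/a)}\Big)\ge\frac{c''}{a\log(1/a)}.
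\]
Now take $a=e^{-c'/\epsilon}$.

(ii) The upper bound is Theorem \ref{thm:rank}. The lower bound is proved in Appendix \ref{app:sharp}.
\end{proof}

\subsection{Influence of deformation}

So far the coefficient has been given in physical coordinates. In \cite{xjt} it is given on the unit disk $B$. Consider a polar region $\Omega=\{|x|<b(\vartheta)\}\subset\R^2$ with centroid at the origin, and its radial map $\alpha_\Omega(x)=x/b(\vartheta)$. Put $\hat\G(\Omega,\hat k):=u\circ\alpha_\Omega^{-1}$, where $u$ solves \eqref{eq:pde} with $A=(\hat k\circ\alpha_\Omega)I$, $f=1$ and $g=0$. The analogue of Theorem \ref{thm:rank} fails for this mapping.

\begin{theorem}\label{thm:radial}
For $L>0$ and $\Lambda>1$ there is $\epsilon_0>0$ with the following property. No finite sum $\sum_j\mathsf b_j^1(\Omega)\mathsf b_j^2(\hat k)\mathsf t_j$ is within $\epsilon_0$ of $\hat\G(\Omega,\hat k)$ in $L^2(B)$ for all polar regions with $1/2\le b\le3/2$ and $\operatorname{Lip}(b)\le L$, and all smooth $\hat k$ with $1\le\hat k\le\Lambda$.
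\end{theorem}

\begin{proof}
We show that two iterated limits differ, as in Grothendieck's criterion \cite{groth}. Let $a=\min(1,L)$. For $n\ge2$, let $\Omega^n$ have boundary function $b_n=1+\frac an\cos n\vartheta$. Its centroid is the origin by symmetry. Let $\kappa$ be smooth, $1$-periodic and nonconstant, with values in $[1,\Lambda]$. Write $\langle\cdot\rangle$ for the mean over a period. Put
\[
\hat k_m(y)=\kappa(m|y|^2),\qquad F(n,m)=\int_B\hat\G(\Omega^n,\hat k_m),\qquad F_*=\frac\pi8\langle1/\kappa\rangle.
\]
The physical coefficient is $k=\kappa(m\varrho)$ with $\varrho=|x|^2/b_n^2$. The Jacobian of $\alpha_{\Omega^n}^{-1}$ is $b_n^2$, so $|F(n,m)-\T(\Omega^n,k)|\le C/n$ uniformly in $m$.

First fix $m$. Every $v\in C_c^\infty(B)$ is admissible in \eqref{eq:dual} for large $n$, and $k\to\hat k_m$ uniformly on its support. Hence $\liminf_nF(n,m)\ge\T(B,\hat k_m)=\int_B|y|^2/(4\hat k_m)$. Letting $m\to\infty$ gives
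\begin{equation}\label{eq:lim1}
\liminf_{m\to\infty}\liminf_{n\to\infty}F(n,m)\ge F_*.
\end{equation}

Next fix $n$. We use the classical trial flux for a laminate; see \cite{tartar}. Split $x/2=\sigma_\perp+\sigma_\parallel$ into its components normal and tangent to the level curves of $\varrho$. Then $\sigma_\parallel=\zeta\nabla^\perp\varrho$, where $\zeta$ is homogeneous of degree zero and smooth away from the origin. Let $\Psi$ be the periodic function with $\Psi(0)=0$ and $\Psi'=\kappa/\langle\kappa\rangle-1$. We have $|\Psi(m\varrho)|\le C\sqrt m\,|x|$ and $|\nabla\zeta|\le C_n/|x|$. Therefore
\[
\sigma:=\frac x2+\frac1m\nabla^\perp\big(\Psi(m\varrho)\zeta\big)=\sigma_\perp+\frac k{\langle\kappa\rangle}\sigma_\parallel+O_n(m^{-1/2}),\qquad\nabla\cdot\sigma=1.
\]
Insert $\sigma$ in \eqref{eq:dual} and average along rays. This gives
\[
\limsup_{m\to\infty}\T(\Omega^n,k)\le\langle1/\kappa\rangle\int_{\Omega^n}\frac{|x|^2}4-\Big(\langle1/\kappa\rangle-\frac1{\langle\kappa\rangle}\Big)\int_{\Omega^n}|\sigma_\parallel|^2.
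\]
The difference of means is positive because $\kappa$ is not constant. As $n\to\infty$,
\[
\int_{\Omega^n}|\sigma_\parallel|^2=\frac1{16}\int_0^{2\pi}\frac{b_n^4\,(b_n')^2}{b_n^2+(b_n')^2}\,d\vartheta\longrightarrow\frac1{16}\int_0^{2\pi}\frac{a^2\sin^2\vartheta}{1+a^2\sin^2\vartheta}\,d\vartheta>0.
\]
Thus, for some $\eta>0$,
\begin{equation}\label{eq:lim2}
\limsup_{n\to\infty}\limsup_{m\to\infty}F(n,m)\le F_*-\eta.
\end{equation}

Take $\epsilon_0=\eta/(3\sqrt\pi)$. A finite sum with error at most $\epsilon_0$ would give a matrix $\tilde F$ of finite rank with $|F-\tilde F|\le\eta/3$. Its rows $\tilde F(n,\cdot)$ are bounded in a finite-dimensional subspace of $\ell^\infty$. So a subsequence of them converges uniformly to a sequence $\phi$. Then \eqref{eq:lim1} gives $\liminf\phi\ge F_*-\eta/3$, and \eqref{eq:lim2} gives $\limsup\phi\le F_*-2\eta/3$. This is a contradiction.
\end{proof}

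\noindent This does not conflict with the approximation theorem of \cite{xjt}, which concerns compact sets of coefficients. It shows that the number of terms there must depend on the compact set, and is unbounded even at fixed ellipticity. In physical coordinates, Theorem \ref{thm:rank} removes this dependence.

\section{Conclusions}\label{sec:conclusions}

A uniform Hardy inequality gives algebraic rates for the fully-parameterized MIONet, and on hereditary classes of domains it is also necessary. The construction needs no deformation and allows the topology to change. Its domain features are the same for all coefficients with given ellipticity bounds, so a fixed medium can be learned by linear regression.

The results have some limits. The dimensional constant in the exponent is large and has not been optimized, and we have not tested the construction numerically. We do not know whether the factor $\sqrt\Lambda$ in the exponent is needed. The lower bounds on the rank use coefficients without a common modulus of continuity, while the bound on the total network size assumes H\"older coefficients. Neumann conditions and nonlinear equations are not treated.

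\appendix
\section*{Appendix}

\section{Lower bound for the exponent}\label{app:sharp}

We prove the lower bound in Theorem \ref{thm:holes}(ii). Let $T\ge10$, $\theta=e^{-T}$ and $z_j=(\theta^j,0)\in\R^2$. Move the origin to the center of $D$, write $x=(z,x'')\in\R^2\times\R^{d-2}$, and put
\[
\Sigma=\{0\}\cup\bigcup_{j\ge1}\overline B(z_j,\theta^{j+1}),\qquad\Omega=(-1/4,1/4)^d\setminus(\Sigma\times\R^{d-2}).
\]

\emph{Step 1: $\Omega\in U_{C_2T}$ for an absolute constant $C_2$.} The function $\delta_\Omega$ is the minimum of the distance to the boundary of the cube and $\operatorname{dist}(z,\Sigma)$. The cube is convex. So, by slicing, it suffices to show that
\begin{equation}\label{eq:slice}
\int\frac{v^2}{\operatorname{dist}(z,\Sigma)^2}\le CT^2\int|\nabla v|^2\qquad\text{for }v\in C_c^\infty\big((-1/4,1/4)^2\setminus\Sigma\big).
\end{equation}

Consider the disjoint disks $B_j=B(z_j,\theta^j/2)$. On $B_j\setminus\Sigma$ put $r=|z-z_j|$ and $y=\log(r/\theta^{j+1})\in(0,T)$. Since $1-e^{-y}\ge y/(1+y)$,
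\[
\operatorname{dist}(z,\Sigma)\ge\frac{r-\theta^{j+1}}2\ge\frac{ry}{2(1+T)}.
\]
The one-dimensional Hardy inequality in $y$ bounds the contribution of $B_j$ to the left side of \eqref{eq:slice} by $16(1+T)^2\int_{B_j}|\nabla v|^2$.

Outside these disks, $\operatorname{dist}(z,\Sigma)\ge|z|/6$. For $j\ge0$, let $R_j=\{\theta^{j+1/2}<|z|<\theta^{j-1/2}\}$, and let $\bar v_j$ be the mean of $v$ on the circle $|z|=\theta^j$. In logarithmic polar coordinates $R_j$ is a cylinder of length $T$. Poincar\'e's inequality there gives
\[
\int_{R_j}\frac{v^2}{|z|^2}\le CT\bar v_j^2+CT^2\int_{R_j}|\nabla v|^2.
\]
We have $\bar v_0=0$. For $j\ge1$, Cauchy--Schwarz in $y$ bounds the squared mean of $v$ on $\partial B_j$ by $\frac T{2\pi}\int_{B_j}|\nabla v|^2$. This mean differs from $\bar v_j$ by at most $C\norm{\nabla v}_{L^2(R_j)}$, by the scale-invariant trace and Poincar\'e inequalities on $\{\theta^j/4<|z|<2\theta^j\}$. Hence $\bar v_j^2\le CT\int_{R_j}|\nabla v|^2$. Summing over $j$ proves \eqref{eq:slice}.

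\emph{Step 2: slow decay of $w_\Omega$.} Put
\[
h(z)=\sum_{j\ge1}8^{-j}\log\frac{|z-z_j|}{\theta^j}.
\]
This function is harmonic off $\Sigma$ and bounded above on the square. Also $h(z)\le\sum_j8^{-j}\log(1+|z|/\theta^j)\to0$ as $z\to0$. On $\overline B(z_i,\theta^{i+1})$, the terms with $j=i$, $j>i$ and $j<i$ give
\[
8^ih\le-T+\sum_{l\ge1}8^{-l}(lT+\log3)+2\sum_{l\ge1}(8\theta)^l\le-\frac{41}{49}T+1<0.
\]
On the circle $|z|=\theta^{i-1/2}$ the terms with $j>i$ are positive, so
\[
8^ih\ge\log(\theta^{-1/2}-1)-2\theta^{-1/2}\sum_{l\ge1}(8\theta)^l\ge1.
\]

Take a smooth cutoff $\zeta=\zeta_1(z)\zeta_2(x'')\ge0$ with compact support in the cube, where $\zeta_1=1$ for $|z|\le1/8$ and $\zeta_2=1$ on $[-1/8,1/8]^{d-2}$. For $\eta>0$, the function $(h-\eta)_+\zeta$ is Lipschitz with compact support in $\Omega$. The factor $(h-\eta)_+$ is subharmonic, and $\nabla h$ is bounded where $\nabla\zeta_1\ne0$. So $-\Delta((h-\eta)_+\zeta)\le C_T$ weakly, with $C_T$ independent of $\eta$. The comparison principle and the limit $\eta\to0$ give $h_+\zeta\le C_Tw_\Omega$.

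\emph{Step 3: energy concentration.} On almost every slice with $x''\in[-1/8,1/8]^{d-2}$, the function $w_\Omega$ is at least $8^{-i}/C_T$ on the circle $|z|=\theta^{i-1/2}$. It vanishes on the disk $B(z_i,\theta^{i+1})$ inside that circle. These planar condensers are dilates of one another, so they have the same positive capacity. For $E_i=\Omega\cap\{|z|<\theta^{i-1/2}\}$ it follows that
\[
\int_{E_i}|\nabla w_\Omega|^2\ge c_T64^{-i},\qquad|E_i|\le\pi\theta^{2i-1}.
\]
All translates of $\Omega$ inside $D$ belong to $U_{C_2T}$. By Lemma \ref{lem:lower},
\[
p_{U_{C_2T}}(c'64^{-i})\ge c''\big(e^{2T}/64\big)^i\qquad\text{for all }i\ge1,
\]
where $c',c''>0$ do not depend on $i$. The rank is nonincreasing in $\epsilon$, so
\[
\liminf_{\epsilon\to0}\frac{\log p_{U_{C_2T}}(\epsilon)}{\log(1/\epsilon)}\ge\frac{2T}{\log64}-1\ge\frac T4.
\]
Taking $T=H/C_2$ and $H_0=10C_2$ completes the proof. \qed

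\end{document}
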